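\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\D}{\mathbb{D}_n}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{alg}{Algorithm}
\newtheorem{rem}{Remark}

\title{\LARGE\bf Limits of Amplitude-Constrained Input Design\\ for Discriminating Linear Models at Rest}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper concerns inputs of bounded amplitude that separate every pair among $N$ linear time-invariant models within $T$ samples. For zero-mean initial conditions, a result of Cheong and Manchester shows that semidefinite relaxation overestimates the best squared separation by a factor $O(N^4\ln T)$. We determine how far this can be improved when the models start at rest, each with its own disturbance filter. We construct such models for which the factor is $\Omega(N^2/\ln^5N)$, and we prove that approximating the optimum within $N^{2-\eps}$ is NP-hard. A random multisine attains the factor $O(N^2\ln^2T\,\ln NT)$, so the exponent $2$ is optimal over horizons polynomial in $N$. With white measurement noise the hardness factor is $\max\{N,T\}^{1-\eps}$, whose exponent in $T$ is optimal. An example shows that the relaxation does lose a factor of order $N^4$ when initial states are uncertain.
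\end{abstract}

\section{INTRODUCTION}

A fault that is invisible in normal operation can often be exposed by a test signal \cite{CN}. The signal must respect actuator limits, the test must end after a fixed time, and every pair of candidate models must be told apart. We ask how close to the best such signal an efficient design method can come.

Semidefinite relaxation (SDR) was applied to amplitude-constrained identification experiments in \cite{Man}, and to discrimination among $N$ models by Cheong and Manchester \cite{CM}. For an average over the $M=N(N-1)/2$ pairs, they obtain the accuracy $2/\pi$ from \cite{Nes}. Their reliability guarantee, however, depends on the worst pair. For this criterion and zero-mean initial conditions, their Lemma 1 and Proposition 3 bound the relaxation gap by $O(M^2\ln T)=O(N^4\ln T)$. Later designs for related formulations use mixed-integer programming \cite{Ding}, local optimization \cite{Khan} or concave minimization \cite{Noom}. We know of no better published guarantee for the amplitude-constrained problem, and of no published lower bound that grows with $N$.

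The analysis in \cite{CM} follows Luo et al.\ \cite{Luo}. They showed that, for $M$ arbitrary positive semidefinite forms on a Euclidean ball, the worst gap is of order $M^2$ over the reals and of order $M$ over the complex numbers. Karnin et al.\ \cite{Kar} proved that the real problem is NP-hard to approximate within a small constant. These lower bounds use arbitrary forms of rank one, and they do not carry over to time-invariant systems at rest. Indeed, for such systems the SDR is exact under an energy constraint. This follows from the classical energy-delay property of minimum-phase signals \cite{Rob}; spectral factorization is used similarly for beamforming in \cite{KSL}. A lower bound must therefore exploit the amplitude constraint itself.

Our starting point is that a bounded signal which excites all frequencies must have zeros inside the unit disc, and each zero hides a mode. We show that few models suffice to find these zeros, and that choosing their positions is computationally hard.

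The contributions are as follows. Section \ref{sec:model} shows that $N$ models at rest can realize any $N(N-1)/2$ causal filters, to any accuracy. Section \ref{sec:gap} constructs a gap of order $N^2/\ln^5N$. Section \ref{sec:hard} gives the main result, NP-hardness within $N^{2-\eps}$. Both bounds use model-dependent disturbance filters; for white noise we obtain the exponent $1$. Section \ref{sec:upper} gives a rounding method that lowers the exponent of \cite{CM} from $4$ to $2$ for models at rest. Section \ref{sec:example} shows that $4$ is the right exponent of the gap when initial states are uncertain. Proofs are collected in the APPENDIX.

We write $|\cdot|$ for the Euclidean norm, $|\cdot|_\infty$ for the maximum norm and $\|\cdot\|$ for the spectral norm. A signal $u$ is identified with the series $u(z)=\sum_tu_tz^t$, so $z$ is the unit delay. For a series $g$ we put $|g|_T^2=\sum_{t<T}|g_t|^2$, and $\re g$ and $\im g$ are taken coefficientwise. The letters $c,C$ denote positive constants that may change from line to line. Throughout, $T\ge2$.

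\section{MODEL DISCRIMINATION UNDER AN AMPLITUDE CONSTRAINT}\label{sec:model}

We use the single-input single-output models of \cite{CM} with zero-mean initial conditions. Over $T$ samples, model $j$ produces
\[
y=G_ju+\Psi_jQ_jv+H_js,\qquad j=1,\dots,N.
\]
Here $G_j$ and $H_j$ are lower triangular Toeplitz, $H_j$ has unit diagonal, $\Psi_j$ is the observability matrix, $Q_jv$ is the initial state, and $(v,s)$ is white Gaussian noise. With $K_j=[\Psi_jQ_j\ \ H_j]$ and $K_j^+$ its pseudoinverse, define for $i<j$
\begin{equation}\label{eq:F}
\begin{split}
F_{ij}&=K_j^+(G_i-G_j)/\gamma_{ij},\\
\gamma_{ij}&=1+\max\{\|K_j^+K_i\|,\|K_i^+K_j\|\}.
\end{split}
\end{equation}
The design condition of \cite{CM} is that every $|F_{ij}u|$ exceed a threshold set by the noise level and the confidence. In all cases treated here this threshold is common to all pairs, so it cancels from every ratio.

Listing the matrices as $F_1,\dots,F_M$, all nonzero, the design problem and its SDR are
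\begin{align*}
V^*&=\max_{|u|_\infty\le1}V(u),\qquad V(u)=\min_m|F_mu|^2,\\
\hat V&=\max_{U\succeq0,\ U_{tt}\le1}\ \min_m\tr(F_mUF_m').
\end{align*}
The \emph{gap} is $\hat V/V^*$. The least squared amplitude that gives $V(u)\ge1$ is $1/V^*$, so our results also apply to the least costly design.

The models are \emph{at rest} if the initial states are zero, so that $K_j=H_j$. Each $F_m$ is then a \emph{filter}, by which we mean a real lower triangular Toeplitz matrix. We identify a filter $F$ with its impulse response $f$, so that $|Fu|=|fu|_T$. Although the $M$ filters come from only $N$ models, they are essentially unrestricted.

\begin{prop}\label{prop:real}
Let $M$ filters with horizon $T$ be given.
\begin{enumerate}
\item[(a)] For any $N\ge2M$ there are $N$ models at rest, with horizon $T$ and $H_j=I$, that have the same $V^*$ and $\hat V$.
\item[(b)] For any $N$ with $N(N-1)/2\ge M$ and any $\delta>0$, there are $N$ models at rest, with horizon $NT$, for which $\sqrt{V^*}$ and $\sqrt{\hat V}$ are within $\delta$ of the given values.
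\end{enumerate}
For rational data, the constructions take time polynomial in the data length, $N$ and $\ln(1/\delta)$.
\end{prop}

\begin{rem}
Only finitely many impulse response coefficients enter \eqref{eq:F}, so all models may be taken to be stable FIR systems. The disturbance filters in (b) have very large coefficients, although of polynomial bit length. Part (a) has no such feature.
\end{rem}

\section{A LOWER BOUND ON THE RELAXATION GAP}\label{sec:gap}

\begin{theorem}\label{thm:gap}
There is an absolute $c>0$ such that, for all $M,N,T\ge2$, there exist
\begin{enumerate}
\item[(a)] $M$ filters with horizon $T$ and gap at least $c\min\{M/\ln^5M,\ T/\ln T\}$;
\item[(b)] $N$ models at rest with horizon at most $N^3$ and gap at least $cN^2/\ln^5N$;
\item[(c)] $N$ models at rest with $H_j=I$, horizon $T$ and gap at least $c\min\{N/\ln^5N,\ T/\ln T\}$.
\end{enumerate}
\end{theorem}

The proof rests on three lemmas. In them $n$ is sufficiently large, $T\ge25n\ln n$, and
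\[
d(z)=1-|z|,\quad \D=\{z:d(z)\ge\tfrac1n\},\quad \kappa=\frac1{8\ln^2n}.
\]
First, a growing mode measures the value of $u$ at a point of the disc. For $a\in\D$ let $\phi_a(z)=\sum_{t<T}a^{T-1-t}z^t$.

\begin{lem}\label{lem:eval}
For $a\in\D$ and $u\in[-1,1]^T$,
\begin{equation}\label{eq:eval}
|\phi_au-u(a)\phi_a|_T\le n^{-20},\qquad |\phi_a|_T^2\le1/d(a).
\end{equation}
Moreover, $|\re\phi_a|_T^2\ge1/(5d(a))$. If $|\im a|\ge c_1d(a)$ for a fixed $c_1>0$, then $|\re(b\phi_a)|_T^2\ge c|b|^2/d(a)$ for all $b\in\mathbb C$, where $c$ depends only on $c_1$.
\end{lem}

The relaxed solution $U=I$ behaves as if $|u(z)|^2$ were of order $1/d(z)$ throughout $\D$. A true input has $|u(0)|\le1$, so it either remains small along a path to the boundary or has zeros. The next lemma shows that $u$ is small on a sizeable neighbourhood of the resulting points.

\begin{lem}\label{lem:descent}
Let $0\ne u\in[-1,1]^T$ and $A\ge2$. Let $\Omega$ be the component of $\{z:d(z)>1/n,\ |u(z)|<A\}$ that contains $0$.
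\begin{enumerate}
\item[(a)] If $a\in\overline\Omega$ and $|w-a|\le\kappa d(a)$, then $|u(w)|\le3A$.
\item[(b)] Either $\overline\Omega$ meets the circle $d(z)=1/n$, or the zeros $a$ of $u$ in $\Omega$, counted with multiplicity, satisfy $\sum_a\ln(1/|a|)\ge\ln A$.
\end{enumerate}
\end{lem}

Consequently, one set of about $n$ test points works for all inputs. For later use we allow a finite set $P\subset\D$ of permitted zeros, and put
\[
\rho(z)=\min\{1,\ 2\dist(z,P)/d(z)\},
\]
with $\rho=1$ if $P$ is empty. Call $a\in\D$ \emph{exposed} if $\dist(a,P)\ge n^{-11}$.

\begin{lem}\label{lem:net}
There is a set $Z\subset\D$ of at most $Cn\ln^5n\,(1+\sum_{b\in P}d(b))$ points, all at distance at least $n^{-11}/2$ from $P$, such that each exposed $a$ has a point $w\in Z$ with
\begin{equation}\label{eq:net}
|w-a|\le\kappa\rho(a)\sqrt{d(a)/n},\qquad \rho(w)\ge\rho(a)/2.
\end{equation}
In the setting of Lemma \ref{lem:descent}, suppose that $a\in\overline\Omega$ is exposed and that either $u(a)=0$, or $d(a)=1/n$ and $\rho(a)=1$. Then this $w$ satisfies
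\begin{equation}\label{eq:caught}
\sqrt{d(w)}\,|u(w)|/\rho(w)\le9A/\sqrt n.
\end{equation}
\end{lem}

\section{HARDNESS OF APPROXIMATION}\label{sec:hard}

Theorem \ref{thm:gap} concerns one relaxation. The next theorem shows that no polynomial-time method has a better exponent unless $\mathrm P=\mathrm{NP}$ (or $\mathrm{NP}\subseteq\mathrm{BPP}$, for randomized methods). Instances are given by their first $T$ impulse response coefficients, which are rational.

\begin{theorem}\label{thm:hard}
For every $\eps\in(0,1)$ it is NP-hard to approximate $V^*$
\begin{enumerate}
\item[(a)] within $\max\{M,T\}^{1-\eps}$, for $M$ filters;
\item[(b)] within $N^{2-\eps}$, for $N$ models at rest with $T\le N^3$;
\item[(c)] within $\max\{N,T\}^{1-\eps}$, for $N$ models at rest with $H_j=I$.
\end{enumerate}
\end{theorem}

The reduction starts from a reference input that nearly has the size $d(z)^{-1/2}$ everywhere, except near well separated zeros. We build it from flat Littlewood polynomials \cite{BBMST} by a recursive product of the kind used in \cite{CEF}.

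\begin{lem}\label{lem:ref}
For each $\eps\in(0,1/10)$ there are $c>0$ and integers $L,n_0\ge3$ with the following property. For $n=n_0L^J$, $J\ge1$, one can compute in time polynomial in $n$ a polynomial $r$ with rational coefficients, degree less than $n$ and $|r|_\infty\le1$, whose set $\Lambda$ of zeros in the open unit disc satisfies
\begin{equation}\label{eq:sep}
|\zeta|\ge c,\qquad d(\zeta)\ge3/n,\qquad |\zeta-\zeta'|\ge c\,d(\zeta)
\end{equation}
for all $\zeta\in\Lambda$ and $\zeta'\in\Lambda\setminus\{\zeta\}$, and such that on $\D$
\begin{equation}\label{eq:ref}
|r(z)|\ge\frac{c\,n^{-\eps}}{\sqrt{d(z)}}\min\Big\{1,\frac{\dist(z,\Lambda)}{d(z)}\Big\}.
\end{equation}
\end{lem}

We offer each zero of $r$ a few nearby positions, which represent vertices of a graph. An edge becomes a filter that gives almost no output when $u$ vanishes at both endpoints. A large independent set tells us where to move all the zeros. Conversely, Lemma \ref{lem:descent}(b) forces every good input to have many zeros, and these reveal an independent set.

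\section{A MATCHING GUARANTEE VIA RANDOM MULTISINES}\label{sec:upper}

Sampling $u$ with covariance $U$, as in \cite{CM}, can lose a factor $M^2$ when the random outputs $F_mu$ are nearly one-dimensional. For two-dimensional outputs the loss is of order $M$, as in the complex case of \cite{Luo}. We obtain the second dimension from the phase of a sinusoid. This fails for filters dominated by a real mode, but all of those respond to the single signal
\[
h=(1,0,1,0,\dots),\qquad h(z)=1/(1-z^2).
\]

\begin{alg}\label{alg}
Let $U$ be optimal for the SDR. Put $B=\lceil\log_2(T+1)\rceil$ and $\ell=4\ln(6MT)$.

Step 1: For $\nu=1,2,4,\dots,2^{B-1}$ let $I_\nu=\{t<T:\nu-1\le t\le2\nu-2\}$. For each $\omega=2\pi k/(3\nu)$, $0\le k<3\nu$, compute
\[
\mu_{\nu\omega}=\frac{12B}{(3\nu)^2}\sum_{s,t\in I_\nu}U_{st}\cos\omega(s-t).
\]
Let $\sigma^2$ be the sum of these nonnegative numbers.

Step 2: With independent standard normal $\xi_{\nu\omega},\tilde\xi_{\nu\omega}$, set
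\[
u_t=12\sigma\sqrt\ell\,h_t+\sum_{\nu,\omega}\sqrt{\mu_{\nu\omega}}\,(\xi_{\nu\omega}\cos\omega t+\tilde\xi_{\nu\omega}\sin\omega t).
\]

Step 3: Return $\hat u=u/|u|_\infty$.
\end{alg}

\begin{theorem}\label{thm:upper}
There is an absolute $C$ such that, for any $M$ filters, Algorithm \ref{alg} gives
\[
V(\hat u)\ge\frac{\hat V}{CM\ln^2T\,\ln(MT)}
\]
with probability at least $1/2$. Moreover,
\[
\hat V/V^*\le\min\{CM\ln^3T,\ T\}.
\]
In particular, $N$ models at rest have gap $O(N^2\ln^3T)$.
\end{theorem}

The bound $T$ is the energy-delay argument of \cite{Rob}, and we include it for comparison. Theorems \ref{thm:gap}(a) and \ref{thm:upper} together show that the worst gap of $M$ filters is $\min\{M,T\}$, up to powers of $\ln T$.

\section{AN EXAMPLE}\label{sec:example}

We now show that Theorem \ref{thm:upper} fails when initial states are uncertain. The example realizes the equally spaced directions of \cite{Luo} as chords of a semicircle, so that about $N^2$ directions arise from $N$ models.

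Fix $k\ge2$ and let
\[
S=\{0,\dots,k\}\cup\{0,k,2k,\dots,k^2\}\cup\{k^2-k,\dots,k^2\}.
\]
Then $N=\#S\le3k$. Every integer from $1$ to $2k^2-1$ is a sum of two distinct elements of $S$: use division by $k$ up to $k^2$, and the symmetry $m\mapsto k^2-m$ beyond. Let $\theta_1,\dots,\theta_N$ be the angles $\pi m/k^2$, $m\in S$. For large $R$, take $T=2$ and the stable first-order models
\begin{align*}
x_{t+1}&=(\theta_j/R)x_t+R\cos\theta_j\,u_t,\qquad x_0=R^2v,\\
y_t&=x_t+R\sin\theta_j\,u_t+s_t.
\end{align*}
Here $K_j=[\psi_j\ \ I]$ with $\psi_j=(R^2,R\theta_j)'$. As $R\to\infty$,
\[
|K_j^+y|^2=y'(I+\psi_j\psi_j')^{-1}y\to y_1^2,\qquad y=(y_0,y_1)'.
\]
Since $\|K_j^+K_j\|=1$ and $\psi_i-\psi_j=(0,R(\theta_i-\theta_j))'$, we get $\gamma_{ij}/R\to|\theta_i-\theta_j|$. Thus, for $u=|u|(\cos\alpha,\sin\alpha)'$ and uniformly on bounded sets,
\[
|F_{ij}u|\to\frac{\sin((\theta_i-\theta_j)/2)}{(\theta_i-\theta_j)/2}\;|u|\,\Big|\sin\Big(\alpha-\frac{\theta_i+\theta_j}2\Big)\Big|.
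\]
The first factor lies in $[2/\pi,1]$, so $U=I$ gives $\hat V\ge4/\pi^2$ in the limit. Modulo $\pi$, every $\alpha$ is within $\pi/(2k^2)$ of some $(\theta_i+\theta_j)/2$. As $|u|^2\le2$, the limit of $V^*$ is at most $\pi^2/(2k^4)$. The limiting gap is therefore at least $8k^4/\pi^4$, and for large $R$
\[
\hat V/V^*>N^4/1000.
\]
The same calculation applies under the energy constraint $|u|^2\le2$. Hence the order $M^2$ in Lemma 1 of \cite{CM} cannot be lowered for either of its two constraints.

\section{CONCLUSION}

For $N$ models at rest with individual disturbance filters, the guarantee of \cite{CM} under an amplitude constraint improves from $N^4$ to $N^2$, up to logarithmic factors in $N$ and $T$. The SDR allows no smaller exponent, and neither does any polynomial-time method unless $\mathrm P=\mathrm{NP}$. With uncertain initial states, the gap of the SDR is of order $N^4$ already for first-order models.

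For models at rest with a common disturbance filter, our results settle the exponent of $T$ but leave the exponent of $N$ between $1$ and $2$. We also do not know whether the powers of $\ln T$ in Theorem \ref{thm:upper} are needed.

\section*{APPENDIX}

\subsection{Proof of Proposition \ref{prop:real}}

(a) With $H_j=I$ we have $\gamma_{ij}=2$. Take $R\ge3\max_m\|F_m\|$. Put $G_{2m-1}=2mRI$ and $G_{2m}=2mRI+2F_m$ for $m\le M$, and $G_j=2jRI$ for $j>2M$. Then $F_{2m-1,2m}=-F_m$. Every other pair has $|F_{ij}u|\ge R|u|/3\ge|F_1u|$ for all $u$, so it affects neither $V^*$ nor $\hat V$.

(b) Index the impulse responses, with repetitions, as $f_{ij}$, $1\le i<j\le N$. Work modulo $z^{NT}$ and put $x=Rz^T$, so that $x^N=0$. Define
\begin{gather*}
H_j=1-jx,\qquad p_l(x)=\prod_{1\le m\le N,\ m\ne l}\frac{1-mx}{l-m},\\
G_i=\sum_{l>i}(l-i)\,l^{N-2}f_{il}(z)\,p_l(x).
\end{gather*}
The coefficient of $x^{N-1}$ in $p_l/H_j$ is $j^{N-1}p_l(1/j)$, which equals $1$ if $l=j$ and $0$ otherwise. The same coefficient in $H_i/H_j$ is $(j-i)j^{N-2}$. For $i<j$ it follows that
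\begin{align*}
\gamma_{ij}&=R^{N-1}\big[(j-i)j^{N-2}+O(1/R)\big],\\
\frac{G_i-G_j}{H_j}&=R^{N-1}\big[(j-i)j^{N-2}z^{(N-1)T}f_{ij}+O(1/R)\big].
\end{align*}
The errors are in the spectral norm, with constants at most $N^{CN}(1+\max_m\sum_t|f_{m,t}|)$. Hence $F_{ij}=z^{(N-1)T}f_{ij}+O(1/R)$.

The delayed filters act on the first $T$ input samples exactly as the given filters do, and ignore the others. Perturbing each filter by at most $\delta'$ in norm changes $\sqrt{V^*}$ and $\sqrt{\hat V}$ by at most $\delta'\sqrt{NT}$. An integer $R$ of polynomial bit length therefore suffices.

\subsection{Proof of Lemma \ref{lem:eval}}

For $t<T$, the $t$-th coefficient of $u(a)\phi_a-\phi_au$ is $\sum_{t<s<T}a^{T-1-t+s}u_s$, of modulus at most $T|a|^T$. The error in \eqref{eq:eval} is thus at most $T^{3/2}e^{-T/n}\le n^{-20}$. Also $|\phi_a|_T^2\le1/(1-|a|^2)\le1/d(a)$. Summing geometric series gives
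\[
2|\re(b\phi_a)|_T^2=\frac{|b|^2}{1-|a|^2}+\re\frac{b^2}{1-a^2}+O(|b|^2n^{-49}).
\]
For $b=1$ the middle term is positive, and $1-|a|^2\le2d(a)$ gives the bound $1/(5d(a))$. The last claim follows from
\[
|1-a^2|^2=(1-|a|^2)^2+4(\im a)^2\ge(1+c_1^2)(1-|a|^2)^2.
\]

\subsection{Proof of Lemma \ref{lem:descent}}

We use the Beurling--Nevanlinna theorem \cite[Sec.~4.5]{Ran}: if $\varphi\le0$ is subharmonic in the unit disc and $\inf_{|x|=s}\varphi(x)\le-1$ for all $0\le s<1$, then $\varphi(x)\le-1+\frac4\pi\arctan\sqrt{|x|}$.

(a) By continuity we may assume $a\in\Omega$. Since $|u(z)|\le1/d(z)$, the connected set $\Omega$ contains the disc $|z|<1/2$. It therefore meets every circle about $a$ of radius at most $d(a)/4$. Within that radius $|u|\le An$. The theorem applies to
\[
\varphi(x)=\frac1{\ln n}\ln\frac{|u(a+xd(a)/4)|}{An}.
\]
For $|x|\le4\kappa$ it gives $\ln(|u|/A)\le\frac4\pi\sqrt{4\kappa}\ln n<1$.

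(b) Suppose that $\overline\Omega$ misses the circle, so $|u|=A$ on $\partial\Omega$. If $u(0)=0$ the sum is infinite. Otherwise let $b(z)=\prod_a(z-a)/(1-\bar az)$, the product being over the zeros in $\Omega$. The function $b/u$ is analytic in $\Omega$ and has modulus at most $1/A$ on $\partial\Omega$. Hence $\prod_a|a|=|b(0)|\le|u(0)|/A\le1/A$.

\subsection{Proof of Lemma \ref{lem:net}}

Consider first the points with $\rho(a)=1$ and $\delta\le d(a)\le2\delta$, where $\delta\ge1/n$. A grid of mesh $\kappa\sqrt{\delta/n}\le\delta$ covers this annulus with $O(n/\kappa^2)$ points.

If $\rho(a)<1$ and $b\in P$ is nearest to $a$, then $d(a)\le2d(b)$. When $\delta\le|a-b|\le2\delta$, the distance allowed in \eqref{eq:net} is at least $\kappa\delta/\sqrt{nd(b)}$. A grid of this mesh covers all such $a$ with $O(nd(b)/\kappa^2)$ points.

In each case $O(\ln n)$ dyadic values of $\delta$ account for all exposed points, which gives the stated count. Project the grid points onto $\D$ and discard those closer than $n^{-11}/2$ to $P$. The first inequality in \eqref{eq:net} implies
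\[
|w-a|\le\kappa\rho(a)d(a)\le\min\{\kappa d(a),\ 2\kappa\dist(a,P)\}.
\]
Hence no needed point was discarded, $d(w)\le2d(a)$, and $\rho(w)\ge\rho(a)/2$.

If $u(a)=0$, Lemma \ref{lem:descent}(a) and the Schwarz lemma give
\[
|u(w)|\le\frac{3A|w-a|}{\kappa d(a)}\le\frac{3A\rho(a)}{\sqrt{nd(a)}}.
\]
If $d(a)=1/n$ and $\rho(a)=1$, the last expression equals $3A$, and it bounds $|u(w)|$ by Lemma \ref{lem:descent}(a) directly. In both cases \eqref{eq:caught} follows.

\subsection{Proof of Theorem \ref{thm:gap}}

Let $n=\lfloor c\min\{M/\ln^5M,\ T/\ln T\}\rfloor$ with $c$ small. Every gap is at least $1$, so we may assume that $n$ is large. Take $Z$ from Lemma \ref{lem:net} with $P$ empty. Then $\#Z\le M$ and $T\ge25n\ln n$.

For $w\in Z$, the squared Frobenius norms of the two filters $d(w)\re\phi_w$ and $d(w)\im\phi_w$ add up to
\[
d(w)^2\sum_{t<T}(t+1)|w|^{2t}\ge1/5.
\]
Let $f_w$ be the one with the larger norm, and repeat filters to reach $M$. Then $U=I$ gives $\hat V\ge1/10$.

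Now let $0\ne u\in[-1,1]^T$ and $A=2$. By Lemma \ref{lem:descent}(b), $\overline\Omega$ contains a zero of $u$ or a point with $d=1/n$. By \eqref{eq:caught} and \eqref{eq:eval}, some $w\in Z$ has $|f_wu|_T\le18/\sqrt n+n^{-20}$. Thus $V^*\le C/n$, which proves (a).

For (b), apply Proposition \ref{prop:real}(b) with $M=T=N(N-1)/2$. For (c), apply Proposition \ref{prop:real}(a) with $M=\lfloor N/2\rfloor$. Small $N$ are covered by decreasing $c$.

\subsection{Proof of Lemma \ref{lem:ref}}

By \cite[Theorem 1.1]{BBMST}, for every $m\ge2$ some polynomial of degree $m$ with coefficients $\pm1$ has modulus at least an absolute constant times $\sqrt m$ on the unit circle. Halving it, we obtain an absolute $\delta_0\in(0,1/2)$ and, for each $L\ge3$, a real polynomial $p$ of degree $L-1$ with
\[
|p|_\infty<1,\quad |p(0)|>\delta_0,\quad |p(z)|>\delta_0\sqrt L\ \text{ for }|z|=1.
\]
Fix $L$ with $L^{-\eps}\le\delta_0$. The three conditions are open. After a small perturbation, $p$ has rational coefficients and simple zeros, and no zero in the unit disc is the $L^s$-th power of another for any $s\ge1$. (Only finitely many $s$ are relevant.) Then each
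\[
p_s(z)=\prod_{j<s}p(z^{L^j})
\]
has only simple zeros in the closed unit disc, none of them on the circle. Put $r=p_J$. By uniqueness of base-$L$ expansions, each coefficient of $r$ is a product of coefficients of $p$, so $|r|_\infty\le1$.

Choose $0<\alpha_0<\alpha_1<1$ such that $|p(z)|\ge\delta_0$ for $|z|\le\alpha_0$ and $|p(z)|\ge\delta_0\sqrt L$ for $\alpha_1\le|z|\le1$. Take $n_0\ge3/(1-\alpha_1)$. For a given $z$, call an index $j<J$ \emph{early} if $|z|^{L^j}\ge\alpha_1$ and \emph{critical} if $\alpha_0<|z|^{L^j}<\alpha_1$. Bernoulli's inequality shows that $L^jd(z)>1-\alpha_1$ unless $j$ is early. The critical indices are consecutive and satisfy $c\le L^jd(z)\le C$, so there are at most $C$ of them.

Let $z\in\D$ have $j_0$ early indices. Then $L^{j_0}\ge c/d(z)$, including when $j_0=J$. The noncritical factors of $r(z)$ therefore have a product of modulus at least
\[
\delta_0^JL^{j_0/2}\ge c\,n^{-\eps}d(z)^{-1/2}.
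\]
If there are $s\ge1$ critical factors, their product is $p_s(w)$, where $w=z^{L^{j_0}}$ and $|w|>\alpha_0$. Since $s\le C$, only finitely many polynomials $p_s$ occur. Thus either $|p_s(w)|\ge c$, or $p_s$ has a zero $w^*$ in the unit disc with $|w-w^*|\le\alpha_0/2$ and $|p_s(w)|\ge c|w-w^*|$. In the second case, the principal root defines $\zeta=z(w^*/w)^{1/L^{j_0}}\in\Lambda$, and $|z-\zeta|\le Cd(z)|w-w^*|$. This proves \eqref{eq:ref}.

Each $\zeta\in\Lambda$ has $p(\zeta^{L^j})=0$ for some critical $j$, so $|\zeta|>\alpha_0$ and $d(\zeta)\ge3/n$. Suppose that another zero $\zeta'$, with index $j'$, has $|\zeta-\zeta'|\le c'd(\zeta)$, where $c'\le1/2$. Then $|j-j'|\le C$. With $m=L^{\min\{j,j'\}}$, the numbers $\zeta^m$ and $(\zeta')^m$ are zeros of one fixed $p_s$ and differ by at most $Cc'$. For small $c'$ they are equal. But then $\zeta'/\zeta$ is a nontrivial $m$-th root of unity, so $|\zeta-\zeta'|\ge\alpha_0/m\ge c\,d(\zeta)$. This is impossible for small $c'$, which proves \eqref{eq:sep}.

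\subsection{Proof of Theorem \ref{thm:hard}}

We use the PCP theorem \cite{ALMSS} in the graph form of \cite{FGLSS}. For every $\beta>0$ there is $q$ such that the following is NP-hard. Given a graph on $\{1,\dots,k\}\times\{0,\dots,q-1\}$ in which vertices with the same first coordinate are adjacent, distinguish independence number $k$ from independence number at most $\beta k$.

\emph{Parameters.} Fix $\eps\in(0,1/10)$ and take $r,\Lambda$ from Lemma \ref{lem:ref}. Constants may now depend on $\eps$. By \eqref{eq:sep}, each dyadic layer $\delta\le d(z)<2\delta$ contains at most $C/\delta$ points of $\Lambda$, of which at most $C$ are real. Hence $\sum_\Lambda d(\zeta)\le C\ln n$.

In each layer, divide the points of $\Lambda$ with positive imaginary part into \emph{groups} $(\zeta_1,\dots,\zeta_k)$, leaving fewer than $k$ over. Call $\zeta$ \emph{loose} if neither $\zeta$ nor $\bar\zeta$ belongs to a group. The sum of $d(\zeta)$ over loose points is at most $C\sum_\delta\min\{1,k\delta\}\le C\ln2k$. Also $\ln(1/|\zeta|)\le Cd(\zeta)$. So if $\Lambda'\subset\Lambda$ is closed under conjugation and contains at most $\beta k$ members of each group, then
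\begin{equation}\label{eq:mass}
2\sum_{\zeta\in\Lambda'}\ln(1/|\zeta|)\le C_0(\beta\ln n+\ln2k),
\end{equation}
where $C_0\ge1$ does not depend on $\beta$, $k$ or $n$.

Set $\beta=\eps/(3C_0)$, which fixes $q$. Given a graph, let $n=n_0L^J$ be least with $n\ge(2k)^{C_1}$, where $C_1\ge3C_0/\eps$ is a large constant. The right side of \eqref{eq:mass} is then less than $\eps\ln n$. Put
\begin{gather*}
T=\lceil25n\ln n\rceil,\qquad \eta=n^{-4},\\
P=\{\zeta+l\eta:\zeta\in\Lambda,\ 0\le l<q\},
\end{gather*}
and take $Z$ from Lemma \ref{lem:net}. Note that $\rho=1$ on the circle $d(z)=1/n$.

\emph{Filters.} For each $w\in Z$ we include
\[
f_w=\frac{d(w)}{\rho(w)}\re\Big(\frac{|r(w)|}{r(w)}\phi_w\Big).
\]
For each group and each edge $\{(i,l),(i',l')\}$ with $i\ne i'$, we include
\[
f_{ab}=n^8\re(\phi_a+\phi_b),\quad a=\zeta_i+l\eta,\quad b=\zeta_{i'}+l'\eta.
\]
There are $M\le Cn\ln^6n+nkq^2$ filters, so $M,T\le n^{1+2\eps}$. All scale factors are at most $n^{11}$. Replacing $\phi_au$ by $u(a)\phi_a$, as in \eqref{eq:eval}, therefore changes each output norm by at most $n^{-9}$. We make this replacement below without further mention.

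\emph{Independence number $k$.} Let $\{(i,l_i)\}_{i\le k}$ be independent. In every group put $\zeta_i^*=\zeta_i+l_i\eta$, move the conjugates by the same amounts, and put $\zeta^*=\zeta$ for loose points. Define the real polynomial
\[
u(z)=\frac{r(z)}2\prod_{\zeta\in\Lambda}\frac{z-\zeta^*}{z-\zeta}.
\]
There are fewer than $n$ factors, and those with $|z-\zeta|\ge c/n$ have product $1+O(n^{-2})$. On the unit circle this covers all factors, and $|r(z)|\le n$. Hence $|2u-r|_\infty=O(1/n)$ and $|u|_\infty\le1$.

For $z\in\D$, by \eqref{eq:sep}, it covers all factors except that of the nearest $\zeta\in\Lambda$. So \eqref{eq:ref} gives
\begin{equation}\label{eq:planted}
|u(z)|\ge\frac{c\,n^{-\eps}}{\sqrt{d(z)}}\,\frac{|z-\zeta^*|}{\max\{|z-\zeta|,d(z)\}}\ge\frac{c\,n^{-\eps}\rho(z)}{2\sqrt{d(z)}}.
\end{equation}

Let $w\in Z$ and $b_w=u(w)|r(w)|/r(w)$. We claim that
\[
|\re(b_w\phi_w)|_T\ge c|u(w)|/\sqrt{d(w)}.
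\]
If $|\im w|\ge c_1d(w)$, this is Lemma \ref{lem:eval}. Suppose instead that $|\im w|<c_1d(w)$. Applying \eqref{eq:sep} to $\zeta,\bar\zeta$ shows that, for a small fixed $c_1$, every nonreal $\zeta\in\Lambda$ has $|w-\zeta|\ge c_1d(w)$. The real zeros were not moved, so $b_w=\frac12|r(w)|(1+O(n^{-2}))$. The claim now follows from the bound on $\re\phi_w$ in Lemma \ref{lem:eval}. Together with \eqref{eq:planted}, it gives $|f_wu|_T\ge cn^{-\eps}$.

For an edge filter, independence gives $a\ne\zeta_i^*$ or $b\ne\zeta_{i'}^*$. By \eqref{eq:planted}, $\max\{|u(a)|,|u(b)|\}\ge cn^{-\eps}\eta$. The last four coefficients of $2\re(u(a)\phi_a+u(b)\phi_b)$ arise from the values of $u$ at $a,\bar a,b,\bar b$ through the Vandermonde matrix with these nodes. The nodes are at least $c/n$ apart, so by Lagrange's formula the inverse matrix has norm at most $Cn^3$. Thus $|f_{ab}u|_T\ge cn^{8-3-4-\eps}$. We conclude that
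\begin{equation}\label{eq:yes}
\sqrt{V^*}\ge cn^{-\eps}.
\end{equation}

\emph{Independence number at most $\beta k$.} Let $0\ne u\in[-1,1]^T$, and define $\Omega$ with $A=n^\eps$. We show that some filter has output norm at most $CA/\sqrt n$.

(i) If $\overline\Omega$ meets the circle $d(z)=1/n$, or $\Omega$ contains an exposed zero, this follows from \eqref{eq:caught}. Otherwise each zero of $u$ in $\Omega$ is within $n^{-11}$ of a unique point $\zeta+l\eta$ of $P$. We say that it \emph{occupies} $\zeta$ with label $l$.

(ii) Suppose that two zeros $a_1,a_2\in\Omega$, counted with multiplicity, occupy the same $\zeta$. Let $w\in Z$ be the point given by \eqref{eq:net} for the exposed point $\zeta-\eta$. Then $\rho(w)\ge\eta$ and $|w-a_1|,|w-a_2|\le C\eta$. Apply Lemma \ref{lem:descent}(a) and the maximum principle to $u(z)/((z-a_1)(z-a_2))$ on the disc $|z-a_1|\le\kappa d(a_1)$. This gives $|u(w)|\le CA(\eta n/\kappa)^2$, so
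\[
|f_wu|_T\le CA\eta n^2/\kappa^2\le A/\sqrt n.
\]

(iii) Suppose that both nodes $a,b$ of an edge filter are within $n^{-11}$ of zeros in $\Omega$. The derivative of $u$ is at most $n^2$ in modulus on $\D$, so $|u(a)|,|u(b)|\le n^{-9}$. By \eqref{eq:eval}, $|f_{ab}u|_T\le3/\sqrt n$.

Suppose that none of these cases occurs. By (iii), the occupied members of each group, with their labels, form an independent set. Since $u$ is real, the set $\Lambda'$ of occupied points is closed under conjugation, and so it satisfies \eqref{eq:mass}. By (ii), each $\zeta\in\Lambda'$ is occupied by just one zero $a$, and $\ln(1/|a|)\le2\ln(1/|\zeta|)$. Hence $\sum_a\ln(1/|a|)<\eps\ln n=\ln A$, contrary to Lemma \ref{lem:descent}(b). Therefore
\begin{equation}\label{eq:no}
\sqrt{V^*}\le Cn^{\eps-1/2}.
\end{equation}

\emph{Size and precision.} The number $n$ is polynomial in $k$. The points of $\Lambda$ are $L^j$-th roots of fixed algebraic numbers, so they can be computed to any inverse polynomial accuracy in polynomial time. The layers and grids were used only up to constant factors, so they can be formed from these approximations, with rational grid points. Computing all filter coefficients to within $n^{-5}$ changes $\sqrt{V^*}$ by at most $T^{3/2}n^{-5}\le1/n$. The reduction thus runs in polynomial time.

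By \eqref{eq:yes} and \eqref{eq:no}, the values of $V^*$ in the two cases differ by a factor at least $cn^{1-4\eps}$, while $M,T\le n^{1+2\eps}$. Since $\eps$ is arbitrarily small, (a) follows. For (b), apply Proposition \ref{prop:real}(b) with $\delta=1/n$ and the least $N$ such that $N(N-1)/2\ge\max\{M,T\}$. For (c), apply Proposition \ref{prop:real}(a) with $N=2M$.

\subsection{Proof of Theorem \ref{thm:upper}}

Suppose that the functions $b_k$ are analytic on the closed unit disc and $\sum_k|b_k(z)|^2\le\Gamma$ on the circle. Then, for any series $g,g_k$,
\begin{equation}\label{eq:gain}
\Big|\sum_kb_kg_k\Big|_T^2\le\Gamma\sum_k|g_k|_T^2,\quad \sum_k|b_kg|_T^2\le\Gamma|g|_T^2.
\end{equation}
Indeed, by causality we may truncate $g$ and $g_k$ to $T$ terms, and then apply Parseval's identity and the Cauchy--Schwarz inequality on the circle.

Write $U=\sum_kv_kv_k'$. Let $g_\omega(z)=1/(1-e^{\ii\omega}z)$ be the signal $e^{\ii\omega t}$, and let $F$ be any filter.

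\begin{lem}\label{lem:multi}
We have $\sigma^2\le4B^2$ and $\tr(FUF')\le\sum_{\nu,\omega}\mu_{\nu\omega}|Fg_\omega|^2$.
\end{lem}
\begin{proof}
The first claim follows from $\sum_\omega\mu_{\nu\omega}=(4B/\nu)\sum_{t\in I_\nu}U_{tt}\le4B$.

Let $D_\nu(z)=\sum_{t<\nu}z^t$. The de la Vall\'ee Poussin type kernel $D_\nu D_{2\nu}/\nu$ has degree $3\nu-2$, and its coefficients equal $1$ on $I_\nu$. Averaging over the $3\nu$ frequencies of Step 1 shows that any $v$ supported on $I_\nu$ satisfies
\begin{gather*}
v=\frac1{3\nu}\sum_\omega v(e^{-\ii\omega})\,b_\omega g_\omega,\\
b_\omega(z)=\nu^{-1}D_\nu(e^{\ii\omega}z)\big(1-(e^{\ii\omega}z)^{2\nu}\big).
\end{gather*}
On the circle $\sum_\omega|D_\nu(e^{\ii\omega}z)|^2=3\nu^2$, so $\sum_\omega|b_\omega|^2\le12$. By \eqref{eq:gain},
\[
|Fv|^2\le\frac{12}{(3\nu)^2}\sum_\omega|v(e^{-\ii\omega})|^2\,|Fg_\omega|^2.
\]
Split each $v_k$ into its $B$ blocks, which costs a factor $B$ by the Cauchy--Schwarz inequality, and sum over $k$.
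\end{proof}

\begin{lem}\label{lem:phase}
For every $\omega$ and every unit vector $y\in\mathbb R^T$,
\[
|Fg_\omega|^2\le3|(I-yy')Fg_\omega|^2+16|Fh|^2.
\]
\end{lem}
\begin{proof}
If $\sin\omega=0$, then $g_\omega=(1\pm z)h$ and \eqref{eq:gain} suffices. Otherwise choose $\theta$ so that $e^{\ii\theta}y'Fg_\omega$ is real, and write $e^{\ii\theta}g_\omega=x_1+\ii x_2$ with real signals $x_1,x_2$. Then $y'Fx_2=0$, so $|Fx_2|\le|(I-yy')Fg_\omega|$.

Consider the all-pass filter $b(z)=(z-\lambda)/(1-\lambda z)$. As $\lambda$ runs through $(-1,1)$, the value $b(e^{-\ii\omega})$ moves along the circle from $1$ to $-1$. Choose $\lambda$ for which it is $\pm\ii$. Partial fractions give
\[
bg_\omega=\pm\ii g_\omega-\frac{\lambda\pm\ii}{1-\lambda z}.
\]
Multiplying by $e^{\ii\theta}$ and taking imaginary parts, we obtain $\pm x_1=bx_2+\alpha/(1-\lambda z)$ with $|\alpha|\le\sqrt2$. On the circle,
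\[
|1-z^2|=2|\im z|\le2|1-\lambda z|.
\]
So \eqref{eq:gain} gives $|Fx_1|\le|Fx_2|+2\sqrt2\,|Fh|$. The claim follows from $|Fg_\omega|^2=|Fx_1|^2+|Fx_2|^2$.
\end{proof}

We now analyze the input $u$ of Step 2. A centred Gaussian vector $x$ satisfies $E\exp(|x|^2/(4E|x|^2))\le\sqrt2$ by convexity. Hence
\begin{equation}\label{eq:tail}
\Pr\big[|x|^2>\ell E|x|^2\big]\le\frac1{4MT}.
\end{equation}
Each $u_t$ has variance $\sigma^2$, so $|u|_\infty\le13\sigma\sqrt\ell$ except with probability at most $1/4$.

Fix $F=F_m$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of the covariance of $Fu$, and let $\tau$ be their sum. Lemma \ref{lem:multi} gives $\tau\ge\hat V$. Apply Lemma \ref{lem:phase} with the leading eigenvector $y$ and sum with weights $\mu_{\nu\omega}$ to get
\[
\tau\le3(\tau-\lambda_1)+16\sigma^2|Fh|^2.
\]
If $32\sigma^2|Fh|^2\ge\tau$, then the mean of $Fu$ has norm greater than $2\sqrt{\ell\tau}$. By \eqref{eq:tail}, $|Fu|^2\ge\tau$ except with probability at most $1/(4M)$.

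Otherwise $\tau-\lambda_1\ge\tau/6$, so
\[
2\sum_{i<j}\lambda_i\lambda_j\ge\tau(\tau-\lambda_1)\ge\tau^2/6.
\]
Whatever the mean of $Fu$, the Gaussian Laplace transform gives, for $s>0$,
\begin{align*}
\Pr[|Fu|^2\le s]&\le e\,E\,e^{-|Fu|^2/s}\\
&\le e\prod_i(1+2\lambda_i/s)^{-1/2}\le e\sqrt3\,s/\tau.
\end{align*}
For $s=\tau/(20M)$ this is less than $1/(4M)$.

By a union bound, with probability at least $1/2$ we have both $V(u)\ge\hat V/(20M)$ and $|u|_\infty^2\le676B^2\ell$. This proves the claim about Algorithm \ref{alg}, and the bound $CM\ln^3T$ on the gap when $M\le T$.

It remains to bound the gap by $T$, which also covers $M>T$. By the Fej\'er--Riesz theorem there is a real polynomial $u$ of degree less than $T$, with no zeros in the open unit disc, such that $|u(z)|^2=\sum_k|v_k(z)|^2$ on the circle. The rational functions $b_k=v_k/u$ are bounded on the circle, so they are analytic on the closed disc. By \eqref{eq:gain} with $\Gamma=1$, we have $\tr(F_mUF_m')\le|F_mu|^2$ for all $m$. Since $|u|_\infty^2\le|u|^2=\tr U\le T$, it follows that $V^*\ge\hat V/T$.

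\end{document}
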